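\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem*{asmone}{A.1}
\newtheorem*{asmtwo}{A.2}
\newtheorem*{condone}{C.1}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\diam}{diam}

\title{\large\textsc{Sharp Generic Chaining Bounds for Suprema of Empirical Processes without Mixing}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a concentration inequality for the supremum of an empirical process with sub-Weibull increments when the data are dependent but need not be mixing. Dependence is measured by the probability with which a single summand must be modified for its increments to be centered and sub-Weibull given the distant past. The inequality contains that of Amorino, Brownlees and Ghosh and does not need their coupling condition. Its leading term involves the full sample size under a summability condition that cannot be weakened. For every rate of decay, every sample size and every small failure probability $\delta$, the bound is attained up to constants by finite classes of any cardinality above $1/\delta$. As an application, empirical risk minimization in nonlinear regression attains the rate $T^{-1/2}$ when dependence decays polynomially with any exponent larger than one.
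\end{abstract}

\section{Introduction}

Generic chaining turns tail bounds for the increments of a process into a bound for its supremum \citep{Tal}. For an average of $T$ independent summands with sub-Weibull increments of order $\alpha$, the result is of order $\gamma_2/\sqrt T+\gamma_\alpha/T^{1/(\alpha\vee1)}$, where $\gamma_2$ and $\gamma_\alpha$ are Talagrand's functionals.

\citet{ABG} extend this bound to $\beta$-mixing data. They split the sample into $m$ subsamples of observations that are $m$ periods apart and couple each with an independent sequence. Consequently $T$ is replaced by an effective sample size $T/m$, and a coupling error appears. Since $m$ must diverge for the error to vanish, the rate $T^{-1/2}$ is lost. The usual remedy is to couple long consecutive blocks. This requires a whole stretch of the future to be nearly independent of the past.

This paper shows that no such independence is needed. Our assumption, the \emph{forecast} condition, concerns one summand at a time. It asks that, after a modification on an event of probability $b(l)$, the summand have centered sub-Weibull increments given the information available $l$ periods earlier. The $\beta$-mixing coefficients are always a valid choice of $b$. The condition also covers martingale differences and non-mixing autoregressions.

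Our main theorem assigns a separate effective sample size to each of the two functionals. At a fixed confidence level, the one attached to $\gamma_2$ is proportional to $T$ exactly when $\sum_l b(l)\log^{2/\alpha}l<\infty$. A matching lower bound holds for every sequence $b$. It shows in particular that high confidence has a definite price: reducing the failure probability to $\delta$ amounts to multiplying the coefficients by $1/\delta$. We apply the theorem to empirical risk minimization in nonlinear regression and to a neural network with non-mixing inputs.

Two lines of earlier work are close to ours. The first avoids the loss of sample size for mixing data. It includes the bracketing bounds of \citet{DMR95} and \citet{DebM} and the generic chaining bounds of \citet{Pouzo} and \citet{Zie}. All of these compare the sample with independent blocks. \citet{DKMW} obtain bracketing results under geometric strong mixing, which is not comparable with our condition. The second line uses only the conditional law of one future observation. The bounds of \citet{Jiang}, \citet{KM} and \citet{ACN} are of this type, and they deflate the sample size by a power of the lag. The moment inequalities of \citet{DM} in smooth Banach spaces do not, but they involve the norm of the whole summand. For a maximum of $d$ sub-Weibull coordinates this can cost a factor $(\log d)^{1/\alpha}$ in the leading term. To our knowledge, no earlier bound under a condition on one observation avoids both losses.

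Section \ref{sec:main} states the assumptions and the results, and Section \ref{sec:learning} contains the application. The main theorem is proved in Section \ref{sec:proof}. Section \ref{sec:end} concludes, and the remaining proofs are in Appendix \ref{sec:app}.

\section{Basic Framework, Assumptions and Main Result}\label{sec:main}

Let $Z_1,\dots,Z_T$ be random vectors, not necessarily stationary. Let $\{g_\theta:\theta\in\Theta\}$ be real functions indexed by a metric space $(\Theta,d_\Theta)$. We take $\Theta$ countable, which covers separable processes. We study
\[
S_T=\sup_{\theta\in\Theta}\Big|\frac1T\sum_{t=1}^TG_t(\theta)\Big|,\qquad G_t(\theta)=g_\theta(Z_t)-\E g_\theta(Z_t).
\]
Fix $\alpha\in(0,2]$, $\theta_0\in\Theta$ and $C_\Theta>0$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\alpha$, and $\asymp$ denotes equality up to such constants.

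The \emph{normalized increments} of a process $G$ on $\Theta$ are the variables
\[
\frac{G(\theta_0)}{C_\Theta}\qquad\text{and}\qquad\frac{G(\theta)-G(\theta')}{C_\Theta\,d_\Theta(\theta,\theta')},\quad\theta\ne\theta'.
\]
We call $G$ \emph{regular given} a $\sigma$-algebra $\mathcal G$ if every normalized increment $h$ satisfies $\E(h\mid\mathcal G)=0$ and $\E(e^{|h|^\alpha}\mid\mathcal G)\le2$.

\begin{asmone}[Increment condition]
Each $G_t$ is regular given the trivial $\sigma$-algebra.
\end{asmone}

This is the increment condition of \citet{ABG}: the normalized increments have $\psi_\alpha$ quasi-norm at most one.

\begin{asmtwo}[Forecast condition]
The sequence $\{G_t\}$ is adapted to a filtration $\{\F_t\}$ that is trivial for $t\le0$. For all $t\le T$ and $l\ge1$ there is an $\F_t$-measurable process $G_t^{(l)}$ that is regular given $\F_{t-l}$ and satisfies
\[
\Pp\big(G_t^{(l)}\ne G_t\big)\le b(l).
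\]
Here $b:\mathbb N\to[0,1]$ is nonincreasing and $b(l)=0$ for $l\ge T$.
\end{asmtwo}

The probability space may be enlarged to construct $G_t^{(l)}$. For $l\ge T$ we can take $G_t^{(l)}=G_t$ by A.1, so formulas for $b$ below refer to $l<T$. A mixing coefficient measures the distance from a conditional law to one fixed law. In contrast, $b$ measures the distance to the set of all regular laws. For example, $b\equiv0$ for martingale differences that are regular given the past, however persistent their conditional variances are.

Two further ways to verify A.2 are given next. Let $\beta(l)$ be the usual $\beta$-mixing coefficient, between the past and the entire future at distance $l$. Define also
\[
\beta_1(l)=\max_{l<t\le T}\beta\big(\sigma(Z_1,\dots,Z_{t-l}),\sigma(Z_t)\big)\le\beta(l).
\]

\begin{prop}\label{prop:suff}
Suppose A.1 holds.

$(i)$ A.2 holds with $b=\beta_1$ and $G_t^{(l)}(\theta)=g_\theta(Z_{t,l}^*)-\E g_\theta(Z_t)$, where $Z_{t,l}^*$ has the law of $Z_t$ and $\Pp(Z_{t,l}^*\ne Z_t)\le\beta_1(l)$.

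$(ii)$ Let $\{Z_t\}$ be adapted to a filtration $\{\F_t\}$ that is trivial for $t\le0$. Let $Z_{t,l}^*$ be $\F_t$-measurable, independent of $\F_{t-l}$ and distributed as $Z_t$. Let $\Lambda_{t,l}$ be the supremum of the absolute normalized increments of $\theta\mapsto g_\theta(Z_t)-g_\theta(Z^*_{t,l})$. Then A.2 holds, with $CC_\Theta$ in place of $C_\Theta$, for any nonincreasing $b$ such that $\max_t\E(\Lambda_{t,l}\wedge1)\le b(l)\le1$.
\end{prop}

Part $(ii)$ uses a Wasserstein-type coefficient in the spirit of \citet{DP}.

Talagrand's functionals are $\gamma_a(\Theta)=\inf\sup_\theta\sum_{k\ge0}2^{k/a}\diam A_k(\theta)$. The infimum runs over increasing sequences of partitions with $\mathcal A_0=\{\Theta\}$ and $|\mathcal A_k|\le2^{2^k}$, and $A_k(\theta)$ is the cell that contains $\theta$. We assume $\gamma_\alpha(\Theta)<\infty$ and put $\Delta=1+\diam\Theta$.

Fix $m\in\{1,\dots,T\}$, $\varepsilon\ge1$ and $\delta\in(0,1]$. Write $b_m(l)=b(l)\one\{l<m\}$ and $w_j=2^j(j+1)^{2/\alpha}$. The two effective sample sizes are $T/\tau$ and $T/\nu$, where the integers $1\le\tau\le\nu\le m$ satisfy
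\begin{gather}
\sum_{j\ge0:\ 2^jw_j\le T/(\varepsilon\tau)}w_j\,b_m(2^j\tau)\le\delta,\label{eq:tau}\\
\nu=m\ \text{ if }\alpha\le1,\qquad\quad\sum_{j\ge0}2^{j/(\alpha-1)}\,b_m(2^j\nu)\le\delta\ \text{ if }\alpha>1.\label{eq:nu}
\end{gather}
The choice $\tau=\nu=m$ is always allowed. Finally, set
\begin{gather*}
\Gamma=\frac{\gamma_2(\Theta)+\Delta\,\varepsilon^{1/2}}{(T/\tau)^{1/2}}+\frac{\gamma_\alpha(\Theta)+\Delta\,\varepsilon^{1/\alpha}}{(T/\nu)^{1/(\alpha\vee1)}},\\
\kappa(m)=\frac1T\sum_{t=1}^T\E\sup_\theta|G_t(\theta)-G_t^{(m)}(\theta)|,\qquad m_\delta=\min\{l\ge1:Tb(l)\le\delta l\}.
\end{gather*}

\begin{thm}[Concentration]\label{thm:main}
Suppose A.1, A.2, \eqref{eq:tau} and \eqref{eq:nu} hold.

$(i)$ With probability at least $1-e^{-\varepsilon}-\delta$,
\[
S_T\le C\,C_\Theta\,\Gamma+3\kappa(m)/\delta .
\]

$(ii)$ If $m=m_\delta$ and $\varepsilon\ge\log(1/\delta)$, then $S_T\le C\,C_\Theta\,\Gamma$ with at least the same probability.
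\end{thm}

\begin{thm}[Optimality]\label{thm:lower}
Let $T\ge1$, $\varepsilon\ge1$, $\delta\in(0,1]$, and let $b$ be any sequence as in A.2. Let $m=m_\delta$, let $\tau$ be the smallest solution of \eqref{eq:tau}, and let $\nu$ be the smallest solution of \eqref{eq:nu} with $\nu\ge\tau$.

Then there is a stationary sequence in $\mathbb R^d$, $d=\lceil e^\varepsilon\rceil$, with $\beta_1\le b$, whose coordinate functions satisfy A.1 for the discrete metric and $C_\Theta=1$, and for which
\[
\Pp\Big(S_T\ge c\Big[\frac{\varepsilon^{1/2}}{(T/\tau)^{1/2}}+\frac{\varepsilon^{1/\alpha}}{(T/\nu)^{1/(\alpha\vee1)}}\Big]\Big)\ge c\,\delta .
\]
For $\delta=1$ the same holds for an identically distributed, possibly nonstationary, sequence with $\beta\le b$.
\end{thm}

We comment on these results in turn.

First, Theorem \ref{thm:main} contains Theorem 2.1 of \citet{ABG}. Their coupling condition gives $\E\sup_\theta|g_\theta(Z_t)-g_\theta(Z_t^*)|\le\|d_{\mathcal Z}(Z_t,Z_t^*)\|_{L_r}$ for copies $Z_t^*$ of $Z_t$, and $\|d_{\mathcal Z}(Z_t,z)\|_{L_{r+s}}\le C_{\mathcal Z}$. Proposition \ref{prop:suff}$(i)$ and H\"older's inequality then yield $\kappa(m)\le2C_{\mathcal Z}\beta(m)^{s/(r(r+s))}$. Given their $n,\varepsilon_1,\varepsilon_2$, take
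\[
\tau=\nu=m=1\vee\lfloor T/(n+1)\rfloor,\qquad\varepsilon=\varepsilon_1,\qquad\delta=6\beta(m)^{s/(r(r+s))}/\varepsilon_2 .
\]
This returns their inequality, without the factors $T/n$ in the probability. Their case $\alpha>2$ follows from $\alpha=2$. Part $(ii)$ requires no coupling condition at all.

Second, the leading term need not lose any sample size. Fix an infinite sequence $b$, as well as $\varepsilon$ and $\delta$, and take $m=m_\delta$. By monotone and dominated convergence in \eqref{eq:tau}, the smallest $\tau$ stays bounded as $T\to\infty$ if and only if
\[
\sum_{l\ge1}b(l)\log^{2/\alpha}l<\infty .
\]
By Theorem \ref{thm:lower} this condition cannot be weakened. For $\psi_\alpha$ tails, the same series governs the central limit theorem for a single strongly mixing sequence \citep{DMR94}. If $b(l)=l^{-\zeta}$ with $\zeta>1$, we can take $\tau=O(\delta^{-1/\zeta})$ and $\nu\le2(T/\delta)^{1/(1+\zeta)}$. If moreover $\alpha>1$ and $\zeta>1/(\alpha-1)$, then $\nu=O(\delta^{-1/\zeta})$, and both terms decay in $T$ as they do for independent data.

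Third, the two theorems match. For the discrete metric on $\lceil e^\varepsilon\rceil$ points we have $\gamma_a\le C\varepsilon^{1/a}$, so the threshold in Theorem \ref{thm:lower} is of order $\Gamma$. The failure probability in Theorem \ref{thm:main}$(ii)$ can be lowered to any fixed multiple of $\delta$ by enlarging $C$ (see Section \ref{sec:proof}). Hence, for every small $\delta$, we obtain the order of the worst-case $(1-\delta)$-quantile of $S_T$ over classes of $d\ge1/\delta$ functions, uniformly in $T$, $d$, $\delta$ and $b$. We do not claim optimality for each individual metric space, or for $\alpha>2$.

Last, Theorem \ref{thm:lower} shows that the growth of $\tau$ as $\delta\to0$ is unavoidable under A.2. If the data are $\beta$-mixing in the usual sense, our proof can be combined with blocking to remove it.

\begin{corollary}\label{cor:beta}
Suppose A.1 holds, and that \eqref{eq:tau} and \eqref{eq:nu} hold with $b=\beta$ and $\delta=1$. Suppose also that $\varepsilon m^2\log^{2/\alpha}(em/\tau)\le T\tau$ and, if $\alpha>1$, that $\varepsilon m(m/\nu)^{1/(\alpha-1)}\le T$.

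Then $S_T\le C\,C_\Theta\,\Gamma$ with probability at least $1-6e^{-\varepsilon}-(T/m)\beta(m)$.
\end{corollary}

\section{Application to Statistical Learning Theory}\label{sec:learning}

Let $Z_t=(Y_t,X_t')'$ be stationary, with $Y_t\in\mathbb R$ and $X_t\in\mathbb R^d$. A prediction rule $f_\theta$ has loss $g_\theta(Z_t)=(Y_t-f_\theta(X_t))^2$ and risk $R(\theta)=\E g_\theta(Z_t)$. Let $\hat\theta$ minimize $\sum_tg_\theta(Z_t)$.

\begin{condone}
For all $\theta,\theta'\in\Theta$ we have $\|f_\theta(X_t)-f_{\theta'}(X_t)\|_{\psi_2}\le C_1d_\Theta(\theta,\theta')$, $\|f_\theta(X_t)\|_{\psi_2}\le C_1$ and $\|Y_t\|_{\psi_2}\le C_1$.
\end{condone}

\begin{prop}\label{prop:erm}
Suppose C.1 holds. Below, $C$ depends only on $C_1$ and $\zeta$.

$(i)$ Let $\beta_1(l)\le l^{-\zeta}$ with $\zeta>1$, let $\delta\in(0,1]$ and let $\varepsilon=\log(e/\delta)$. With probability at least $1-2\delta$,
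\[
R(\hat\theta)\le\inf_\theta R(\theta)+C\left(\frac{\gamma_2(\Theta)+\Delta\sqrt\varepsilon}{\delta^{1/(2\zeta)}\sqrt T}+\frac{\gamma_1(\Theta)+\Delta\varepsilon}{(\delta T^\zeta)^{1/(1+\zeta)}}\right).
\]

$(ii)$ Let $\beta(l)\le l^{-\zeta}$ with $\zeta>3$, and let $T$ exceed a constant depending on $\zeta$. With probability at least $1-7/T$,
\[
R(\hat\theta)\le\inf_\theta R(\theta)+C\left(\frac{\gamma_2(\Theta)+\Delta\sqrt{\log T}}{\sqrt T}+\frac{\gamma_1(\Theta)+\Delta\log T}{T^{(\zeta-1)/(\zeta+1)}}\right).
\]
\end{prop}

For comparison, \citet[Proposition 3.1]{ABG} require $\zeta>4$, a sub-Gaussian envelope, and prediction rules that are Lipschitz in $x$. They obtain the rate $\sqrt{\log(n)/n}$ with probability $1-13/n$, where $n=\lceil T^{(\zeta-4)/(\zeta+2)}\rceil$. For $\zeta=5$ and up to logarithms, this rate is $T^{-1/14}$, whereas part $(ii)$ gives $T^{-1/2}$ with higher confidence.

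\subsection{Single-layer Neural Network}

Let $f_\theta(x)=\sum_{k=1}^K\psi_k\sigma(x'v_k)$, where $\theta=(\psi_k,v_k)_{k\le K}$ ranges over a centered Euclidean ball. Suppose $\sigma(0)=0$ and that $\sigma$ has bounded first and second derivatives. Let
\[
Z_t=\sum_{i\ge0}A_i\xi_{t-i},\qquad\|A_i\|\le\varrho^i,\quad 0<\varrho<1,
\]
where the $\xi_t$ are i.i.d.\ centered vectors in $\mathbb R^{d+1}$ with $\|\xi_t\|_{\psi_2}\le1$. The innovations may be discrete, so $\{Z_t\}$ need not even be strongly mixing \citep{And}.

\begin{corollary}\label{cor:nn}
Let $\delta\in(0,1]$ and $\varepsilon=\log(e/\delta)$. With probability at least $1-2\delta$,
\[
R(\hat\theta)\le\inf_\theta R(\theta)+C\left(\sqrt{\frac{(d+\varepsilon)\log(ed/\delta)}T}+\frac{(d+\varepsilon)\log(edT/\delta)}T\right),
\]
where $C$ depends only on $K$, $\sigma$, $\varrho$ and the radius of the ball.
\end{corollary}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

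We assume $C_\Theta=1$. Under A.2 a sum of increments need not have exponential tails, so it cannot be chained directly. We show that it does have such tails around a \emph{random} threshold, and that this threshold is the same for all increments. We then chain, and apply Markov's inequality to the threshold only once. The propositions of this section are proved in the appendix.

In the first three propositions, $\{\mathcal G_t\}_{t\in\mathbb Z}$ is a filtration and $\E_t=\E(\,\cdot\mid\mathcal G_t)$. The following inequality takes the place of block coupling.

\begin{prop}\label{prop:exp}
Let $x_1,\dots,x_N$ be adapted with $|x_t|\le M$, and put $x_t=0$ for $t>N$. Let $n\ge1$, $u_t=\sum_{l=1}^{n-1}\E_tx_{t+l}$ and $\lambda=1/(4nM)$. Then
\[
\E\exp\Big\{\lambda\sum_{t=1}^N\big(x_t-2|\E_{t-n}x_t|\big)-2\lambda^2\sum_{t=1}^N\big(x_t^2+|x_tu_t|\big)\Big\}\le2 .
\]
\end{prop}

The corrector $u_t$ goes back to \citet{Gor}, and we use it as in the perturbed test function method \citep{Kus}. Related exponential inequalities with deterministic variance proxies appear in \citet[Ch.~2]{Rio} and \citet{Del}. Here it is essential that the proxy remains random.

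Next, let $y_1,\dots,y_N$ be adapted. Suppose that for all $t$ and $j\ge0$ there are an event $B_{t,j}\in\mathcal G_t$ and a variable $y_{t,j}$ such that
\begin{equation}\label{eq:scalar}
y_{t,j}=y_t\text{ outside }B_{t,j},\qquad\E_{t-2^j}\,y_{t,j}=0,\qquad\E_{t-2^j}\,e^{|y_{t,j}|^\alpha}\le2 .
\end{equation}
For $2^j\le l<2^{j+1}$ put $P_{t,l}=\Pp(B_{t,j}\mid\mathcal G_{t-l})$, and let
\[
D_{t,j}=P_{t,2^j}+2^{-j}\sum_{2^j\le l<2^{j+1}}P_{t,l}.
\]
Thus $0\le D_{t,j}\le2$ and $\E D_{t,j}=2\Pp(B_{t,j})$. We treat moderate and large values of $y_t$ separately.

\begin{prop}[Moderate values]\label{prop:mod}
Assume \eqref{eq:scalar}. Let $p\ge1$, $M^\alpha=2\log(e+N/p)$ and $x_t=(y_t\wedge M)\vee(-M)$. Then
\[
\Big\|\Big(\Big|\sum_tx_t\Big|-C\sqrt{pN}\,\hat V\Big)_+\Big\|_{L_p}\le C\sqrt{pN},\qquad\hat V=\frac1N\sum_t\ \sum_{j:\,2^jw_j\le N/(2p)}w_jD_{t,j}.
\]
\end{prop}

\begin{prop}[Large values]\label{prop:large}
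Assume \eqref{eq:scalar}. Let $p,M\ge1$ satisfy $Ne^{-M^\alpha/2}\le p$, and let $H=\sum_t|y_t|\one\{|y_t|>M\}$.

$(i)$ If $\alpha\le1$ and all $B_{t,0}$ are empty, then $\|H\|_{L_p}\le Cp^{1/\alpha}$.

$(ii)$ If $\alpha>1$, then
\[
\big\|\big(H-CN(p/N)^{1/\alpha}\hat W\big)_+\big\|_{L_p}\le CN(p/N)^{1/\alpha},\qquad\hat W=\frac1N\sum_t\sum_{j\ge0}2^{j/(\alpha-1)}\one_{B_{t,j}}.
\]
\end{prop}

The last ingredient is the mixed-tail chaining argument of \citet{Tal} and \citet{Dir}. It remains valid with random scale factors.

\begin{prop}[Generic chaining]\label{prop:chain}
Let $G$ be a process on $\Theta$, let $Q_1,Q_2\ge0$ be finite random variables and let $\varepsilon\ge1$. Suppose every normalized increment $h$ of $G$ satisfies $\Pp(|h|>Q_1p^{1/2}+Q_2p^{1/\alpha})\le e^{-p}$ for all $p\ge\varepsilon$.

Then, with probability at least $1-e^{-\varepsilon}$,
\[
\sup_\theta|G(\theta)|\le CQ_1(\gamma_2(\Theta)+\Delta\varepsilon^{1/2})+CQ_2(\gamma_\alpha(\Theta)+\Delta\varepsilon^{1/\alpha}).
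\]
\end{prop}

\paragraph{Part $(i)$.}
Let $\Omega_{t,l}=\{G_t^{(l\wedge m)}\ne G_t^{(m)}\}$. The process $G_t^{(l\wedge m)}$ is regular given $\F_{t-l}$, and $\Pp(\Omega_{t,l})\le2b_m(l)$. Fix a normalized increment, and let $h_t$ be its value for $G_t^{(m)}$. Fix $p\ge\varepsilon$, and put $N=\lceil T/\tau\rceil$ and $M^\alpha=2\log(e+N/p)$.

Split $h_1,\dots,h_T$ into residue classes modulo $\tau$, padded with zeros to length $N$. With the subsampled filtration, each class satisfies \eqref{eq:scalar} with the events $\Omega_{t,2^j\tau}$. Apply Proposition \ref{prop:mod} to each class. Since $N/(2p)\le T/(\varepsilon\tau)$, the average of $\hat V$ over the classes is at most
\[
V=\frac1T\sum_{t=1}^T\sum_jw_j\Big(\Pp(\Omega_{t,2^j\tau}\mid\F_{t-2^j\tau})+2^{-j}\sum_{2^j\le l<2^{j+1}}\Pp(\Omega_{t,2^j\tau}\mid\F_{t-l\tau})\Big),
\]
where $j$ ranges over the set in \eqref{eq:tau}.

The truncation error is at most $\sum_t|h_t|\one\{|h_t|>M\}$. Split this sum modulo $\nu$. Proposition \ref{prop:large} applies to each class because $\lceil T/\nu\rceil e^{-M^\alpha/2}\le Ne^{-M^\alpha/2}\le p$. If $\alpha\le1$, then $\nu=m$, the exceptional events are empty, and we put $W=0$. If $\alpha>1$, the average of $\hat W$ is at most
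\[
W=\frac1T\sum_{t=1}^T\sum_{j\ge0}2^{j/(\alpha-1)}\one_{\Omega_{t,2^j\nu}}.
\]
Adding the classes by Minkowski's inequality and applying Markov's inequality in $L_p$, we obtain
\[
\Pp\Big(\Big|\frac1T\sum_th_t\Big|>C(1+V)\frac{p^{1/2}}{(T/\tau)^{1/2}}+C(1+W)\frac{p^{1/\alpha}}{(T/\nu)^{1/(\alpha\vee1)}}\Big)\le e^{-p}.
\]
The variables $V$ and $W$ depend neither on $p$ nor on the increment. Proposition \ref{prop:chain} therefore gives
\begin{equation}\label{eq:path}
\Pp\Big(\sup_\theta\Big|\frac1T\sum_tG_t^{(m)}(\theta)\Big|>C(1+V+W)\Gamma\Big)\le e^{-\varepsilon}.
\end{equation}
By \eqref{eq:tau} and \eqref{eq:nu}, $\E V\le4\delta$ and $\E W\le2\delta$. Hence each of the events
\[
\{V>12\},\qquad\{W>6\},\qquad\Big\{\frac1T\sum_t\sup_\theta|G_t(\theta)-G_t^{(m)}(\theta)|>3\kappa(m)/\delta\Big\}
\]
has probability at most $\delta/3$. This proves $(i)$.

Multiplying these three thresholds by a constant divides $\delta$ by that constant. Moreover, \eqref{eq:tau} remains true when a constant is added to $\varepsilon$. Together with the bound on $\kappa(m)$ below, this justifies the third comment after Theorem \ref{thm:lower}.

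\paragraph{Part $(ii)$.}
It suffices to show that $\kappa(m)/\delta\le C\Gamma$. Let $F=\sup_\theta|G_t(\theta)-G_t^{(m)}(\theta)|$. Proposition \ref{prop:chain}, applied to $G_t$ and to $G_t^{(m)}$, gives $\Pp(F>C(\gamma_\alpha+\Delta p^{1/\alpha}))\le e^{-p}$ for $p\ge1$. Also $\Pp(F\ne0)\le\delta m/T$. Integrating the upper quantile function of $F$ over $(0,\delta m/T)$ and using $\log(1/\delta)\le\varepsilon$, we get
\begin{equation}\label{eq:kappa}
\frac{\kappa(m)}\delta\le C\,\frac mT\big(\gamma_\alpha+\Delta\varepsilon^{1/\alpha}\big)+C\Delta\,\frac mT\log^{1/\alpha}\frac{eT}m .
\end{equation}
Recall that $b(l)>\delta l/T$ for $l<m$.

For $\alpha\le1$ the first term of \eqref{eq:kappa} is at most $C\Gamma$, since $\nu=m$. For $\alpha>1$ the same conclusion follows from
\begin{equation}\label{eq:m}
m/T\le2(\nu/T)^{1/\alpha}.
\end{equation}
This is clear if $\nu=m$. Otherwise choose $j$ with $2^j\nu<m\le2^{j+1}\nu$. Then \eqref{eq:nu} gives $2^{j\alpha/(\alpha-1)}\le T/\nu$, which implies \eqref{eq:m}.

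We bound the second term by $C\Delta\sqrt{\varepsilon\tau/T}$. This is clear if $\varepsilon\tau>T$. Otherwise let $J$ be the largest index in \eqref{eq:tau}. If $2^J\tau\ge m$, then $m/T\le1/w_J$. If $2^J\tau<m$, then $\delta/w_J\ge b(2^J\tau)\ge b(m-1)>\delta m/(2T)$. In both cases $m/T\le2/w_J$, so
\[
\frac mT\log^{1/\alpha}\frac{eT}m\le C\frac{(J+1)^{1/\alpha}}{w_J}=\frac C{\sqrt{2^Jw_J}}\le C\sqrt{\frac{\varepsilon\tau}T},
\]
where the last step uses the maximality of $J$. \qed

\section{Conclusion}\label{sec:end}

Generic chaining with sub-Weibull increments can be carried out under a condition on the conditional law of one summand at a time. The resulting inequality has two effective sample sizes, both explicit in the dependence coefficients and the confidence level. It is optimal up to constants for sufficiently large finite classes, whatever the rate of decay. In nonlinear regression it gives the rate $T^{-1/2}$ under summable polynomial dependence, and it applies to data that are not mixing.

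\appendix
\section{Appendix}\label{sec:app}

\subsection{Proofs for Section \ref{sec:main}}

\begin{proof}[Proof of Proposition \ref{prop:suff}]
Let $U_1,\dots,U_T$ be independent uniform variables on $[0,1]$, independent of everything else.

$(i)$ We use Berbee's lemma \citep[Lemma 5.1]{Rio}. It states that if $Z$ takes values in a Polish space and $U$ is uniform and independent of $\mathcal A\vee\sigma(Z)$, then there is an $\mathcal A\vee\sigma(Z,U)$-measurable copy $Z^*$ of $Z$, independent of $\mathcal A$, with $\Pp(Z^*\ne Z)=\beta(\mathcal A,\sigma(Z))$. Take $\F_t=\sigma(Z_s,U_s:1\le s\le t)$ and apply the lemma to $\F_{t-l}$, $Z_t$ and $U_t$. The independent uniform variables do not change the coefficient.

$(ii)$ Add $U_1,\dots,U_t$ to $\F_t$. Write $G^*(\theta)=g_\theta(Z_{t,l}^*)-\E g_\theta(Z_t)$ and $\Lambda=\Lambda_{t,l}$, and define
\[
G_t^{(l)}=\begin{cases}G^*&\text{if }\Lambda>1,\\ G_t&\text{if }\Lambda\le1\text{ and }U_t\le1/(1+\Lambda),\\ G^*-(G_t-G^*)/\Lambda&\text{otherwise.}\end{cases}
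\]
The difference $G_t^{(l)}-G^*$ integrates to zero over $U_t$, and its normalized increments are bounded by one. Since $G^*$ is regular given $\F_{t-l}$, so is $G_t^{(l)}$ once $C_\Theta$ is enlarged. Finally, $\Pp(G_t^{(l)}\ne G_t)\le\E(\Lambda\wedge1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Sequences with long constant runs are a classical source of lower bounds under mixing \citep[e.g.][]{DMR94}. We arrange the runs on nested scales and switch them on with probability $\delta$. It suffices to attain each of the two terms by a separate example.

\paragraph{Construction.}
Take integers $s\ge1$ and $J\ge0$ with $2^Js\le T$, numbers $a_0,\dots,a_J\ge0$ with sum at most $1/4$, amplitudes $q_j\ge1$, and a symmetric law $\mu$. Let $\omega$ be uniform on $\{0,\dots,2^Js-1\}$. The blocks of level $j\le J$ are the integer intervals $\omega+(k2^js,(k+1)2^js]$, $k\in\mathbb Z$.

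Independently, each block $I$ of level $j$ is declared active with probability $a_j$ and receives a vector $\xi_I$ with law $\mu^{\otimes d}$. Put $Z_t'=q_j\xi_I$, where $I$ is the largest active block containing $t$ and $j$ is its level. Put $Z_t'=0$ if there is no such block. Given $\omega$, the law $P$ of $Z_t'$ depends on neither $t$ nor $\omega$. Now toss one independent coin. With probability $\delta$ let $Z=Z'$, and otherwise let $Z$ be i.i.d.\ with law $P$. The sequence $Z$ is stationary.

We claim that $\beta_1\le b$ provided that
\begin{equation}\label{eq:budget}
2\delta\sum_{i\ge j}a_i\le b(2^js)\quad\text{whenever }j\le J\text{ and }2^js>1 .
\end{equation}
On the event $Z=Z'$, redraw the status and the vector of every block of length greater than $l$ that contains $t$. The shorter blocks containing $t$ do not reach $t-l$. Thus the new value of $Z_t$ has law $P$ given the coin, $\omega$ and $(Z_u)_{u\le t-l}$. It differs from the old value with probability at most $2\delta\sum_{j:2^js>l}a_j\le b(l)$, which proves the claim.

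If $\delta=1$ and $\omega$ is fixed at zero, the same redrawing makes all of $(Z_u)_{u\ge t}$ independent of $(Z_u)_{u\le t-l}$, so $\beta\le b$. The estimates below are conditional on $\omega$ and on $Z=Z'$, so they cover this version too.

We use two specifications. In the \emph{sign model}, $\mu$ is uniform on $\{-1,1\}$, $q_j=(j+1)^{1/\alpha}$, and our choice of $a_j$ will satisfy $a_j\le2^{-j}$. In the \emph{Weibull model}, $\mu(|x|>u)=e^{-u^\alpha}$ and $q_j=1$. In both, the coordinates are centered with $\psi_\alpha$ quasi-norm at most $C$, so A.1 holds after rescaling by a constant.

We have $\sum_{t=1}^TZ_t'=\sum_Ic_I\xi_I$, where $I$ runs over the maximal active blocks and $c_I=q_j|I\cap[1,T]|$. Call a block \emph{inner} if at least half of it lies in $[1,T]$. At level $j$ there are at least $T/(2^{j+1}s)$ inner blocks, and at most $3T/(2^js)$ blocks meet $[1,T]$.

\paragraph{Size of the coefficients.}
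Let $r\ge2$ depend only on $\alpha$, and put $v_j=2^{j(r-1)}q_j^r$. Suppose that
\begin{equation}\label{eq:size}
\sum_ja_jv_j=\tfrac14\qquad\text{and}\qquad(2^Jsq_J)^r\le CTs^{r-1}.
\end{equation}
A block of level $j$ is maximal active with probability at least $3a_j/4$. Counting inner blocks gives $\E\sum_Ic_I^r\ge cTs^{r-1}$. On the other hand, $\sum_Ic_I^r$ is at most the sum of $(2^jsq_j)^r$ over all active blocks that meet $[1,T]$. This last sum has independent terms, and both its terms and its mean are at most $CTs^{r-1}$. Its second moment is thus at most $C(Ts^{r-1})^2$. By the Paley--Zygmund inequality,
\begin{equation}\label{eq:pz}
\Pp\Big(\sum_Ic_I^r\ge cTs^{r-1}\Big)\ge c .
\end{equation}

There are two situations in which \eqref{eq:budget} and the equality in \eqref{eq:size} can both be met. The first is the \emph{independent choice} $s=1$, $J=0$, $a_0=1/4$. The second is
\begin{equation}\label{eq:viol}
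\sum_{j\le J}v_jb(2^js)>\delta .
\end{equation}
In that case put $e_j=b(2^js)-b(2^{j+1}s)$ for $j<J$ and $e_J=b(2^Js)$. Since $v_{j+1}\ge2v_j$, summation by parts gives $\Sigma:=\sum_je_jv_j>\delta/2$. Then $a_j=e_j/(4\Sigma)$ has both properties.

\paragraph{From coefficients to maxima.}
Let $L=\sum_ic_i\eta_i$, with $c_1\ge c_2\ge\dots\ge0$ and $\eta_i$ i.i.d.\ with law $\mu$. For $k\ge2$,
\[
\|L\|_{L_k}\asymp\sum_{i\le k}c_i+\sqrt k\Big(\sum_{i>k}c_i^2\Big)^{1/2}
\]
in the sign model \citep{Hit}. In the Weibull model with $1<\alpha\le2$,
\[
\|L\|_{L_k}\asymp k^{1/\alpha}\|(c_i)\|_{\alpha/(\alpha-1)}+\sqrt k\,\|(c_i)\|_2
\]
\citep{GK}. In both cases $\|L\|_{L_{2k}}\le C\|L\|_{L_k}$. The Paley--Zygmund inequality then gives $\Pp(|L|\ge\|L\|_{L_k}/2)\ge e^{-C_0k}$. Take $k=2\vee(\varepsilon/C_0)$. Given the $c_I$, the $d\ge e^\varepsilon$ coordinates are independent. Hence $TS_T\ge\|L\|_{L_k}/2$ with conditional probability at least $c$.

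\paragraph{The first term.}
Use the sign model with $r=2$, so that $v_j=w_j$. If $\tau\ge2$, put $s=\tau-1$. Since \eqref{eq:tau} fails at $s$, there is a largest $J$ with $2^Jw_J\le T/(\varepsilon s)$, and \eqref{eq:viol} holds. If $\tau=1$ and $\varepsilon\le T$, make the independent choice. In both cases $c_I^2\le(2^Jsq_J)^2\le Ts/\varepsilon$, so \eqref{eq:size} holds.

On the event in \eqref{eq:pz}, either the indices $i\le k$ or the indices $i>k$ carry half of $\sum c_i^2$. In the former case use $\sum_{i\le k}c_i\ge\sum_{i\le k}c_i^2/c_1$. In either case $\|L\|_{L_k}\ge c\sqrt{\varepsilon Ts}$, as required. If $\tau=1$ and $\varepsilon>T$, the first term is at most the second.

\paragraph{The second term when $\alpha>1$.}
Use the Weibull model with $r=\alpha/(\alpha-1)$, so that $v_j=2^{j/(\alpha-1)}$. If $\nu>\tau$, put $s=\nu-1$ and let $J$ be the largest index with $2^Js<m$. Then \eqref{eq:viol} holds because \eqref{eq:nu} fails at $s$, and the inequality in \eqref{eq:size} follows from \eqref{eq:m}. If $\nu=1$, make the independent choice. On the event in \eqref{eq:pz},
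\[
\|L\|_{L_k}\ge c\,\varepsilon^{1/\alpha}(Ts^{r-1})^{1/r}=cT(\varepsilon s/T)^{1/\alpha}.
\]
In the remaining case $\nu=\tau\ge2$ we have $\varepsilon(\tau-1)\le T$. The second term is then at most $C$ times the first, which has already been attained.

\paragraph{The second term when $\alpha\le1$.}
Use the Weibull model with $s=1\vee(m-1)$, $J=0$ and $a_0=s/(4T)$. The definition of $m_\delta$ gives \eqref{eq:budget}. Some inner block is active with probability at least $1-e^{-1/8}$. In that case, by symmetry, each coordinate of $\sum_tZ_t'$ is at least $s\varepsilon^{1/\alpha}/2$ with conditional probability at least $e^{-\varepsilon}/4$. The conditional independence of the coordinates completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:beta}]
Cut the sample into consecutive blocks of length $m$, the last possibly shorter, and treat the odd and even blocks separately. By the usual blocking argument \citep{Yu}, the blocks of each family may be taken independent at a total cost of $(T/m)\beta(m)$ in probability. Fix one family and put $G_t=0$ on the other.

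Carry out the construction of Proposition \ref{prop:suff}$(i)$ within each block, with $G_t^{(l)}=G_t$ when $t-l$ precedes the block of $t$. Then $G_t^{(m)}=G_t$, inequality \eqref{eq:path} holds, $\E V\le4$ and $\E W\le2$. The events $\Omega_{t,l}$ and their conditional probabilities depend only on the block of $t$. Hence $V$ and $W$ are sums of independent nonnegative contributions, one for each block. These contributions are at most
\[
\frac{Cm^2}{T\tau}\log^{2/\alpha}\frac{em}\tau\qquad\text{and}\qquad\frac{Cm}T\Big(\frac m\nu\Big)^{1/(\alpha-1)}
\]
respectively, the second being relevant only for $\alpha>1$. Both are at most $C'/\varepsilon$ by assumption. Since $e^x\le1+2x$ on $[0,1]$, we get $\E e^{\varepsilon V/C'}\le e^{8\varepsilon/C'}$, and so $\Pp(V>C'+8)\le e^{-\varepsilon}$. The same holds for $W$. Adding the two families proves the claim.
\end{proof}

\subsection{Proofs for Section \ref{sec:learning}}

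\begin{proof}[Proof of Proposition \ref{prop:erm}]
We have $R(\hat\theta)-\inf R\le2S_T$ and $g_\theta-g_{\theta'}=(f_\theta-f_{\theta'})(f_\theta+f_{\theta'}-2Y_t)$. The $\psi_1$ norm of a product is at most the product of the $\psi_2$ norms. Thus A.1 holds with $\alpha=1$ and $C_\Theta=CC_1^2$. Let $K_\zeta$ be a large integer depending on $\zeta$.

For $(i)$, use Proposition \ref{prop:suff}$(i)$ and Theorem \ref{thm:main}$(ii)$ with $b(l)=l^{-\zeta}$. Here $\nu=m_\delta\le2(T/\delta)^{1/(1+\zeta)}$. Since $\sum_jw_j2^{-j\zeta}<\infty$, the choice $\tau=m_\delta\wedge\lceil K_\zeta\delta^{-1/\zeta}\rceil$ satisfies \eqref{eq:tau}.

For $(ii)$, use Corollary \ref{cor:beta} with $\varepsilon=\log T$, $\nu=m=\lceil T^{2/(1+\zeta)}\rceil$ and $\tau=K_\zeta$. Its conditions hold for large $T$ because $4/(1+\zeta)<1$, and $(T/m)\beta(m)\le1/T$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:nn}]
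Constants here may depend on the quantities listed in the statement. We have $\|Z_t\|_{\psi_2}\le C$ and
\[
|f_\theta(x)-f_{\tilde\theta}(x)|\le C\sum_k\big(|x'(v_k-\tilde v_k)|+|\psi_k-\tilde\psi_k|\,|x'\tilde v_k|\big).
\]
Hence C.1 holds for the Euclidean metric, for which $\gamma_2\le C\sqrt d$ and $\gamma_1\le Cd$.

Obtain $Z^*_{t,l}$ from $Z_t$ by replacing $\xi_{t-i}$, $i\ge l$, with independent copies, drawn afresh for each $t$. For $t\ge1$, let $\F_t$ be generated by the innovations up to time $t$ and the copies used up to time $t$. From $\nabla_\theta g_\theta=-2(y-f_\theta)\nabla_\theta f_\theta$ and the bounds on the derivatives of $\sigma$,
\[
\|\nabla_\theta g_\theta(z)-\nabla_\theta g_\theta(\tilde z)\|_2\le C(1+\|z\|_2+\|\tilde z\|_2)^2\|z-\tilde z\|_2 .
\]
The same bound holds for $|g_{\theta_0}(z)-g_{\theta_0}(\tilde z)|$ with $\theta_0=0$. The Cauchy--Schwarz inequality gives $\E\Lambda_{t,l}\le Cd^{3/2}\varrho^l$. By Proposition \ref{prop:suff}$(ii)$, Theorem \ref{thm:main}$(ii)$ applies with $\tau\le C\log(ed/\delta)$ and $\nu=m_\delta\le C\log(edT/\delta)$.
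\end{proof}

\subsection{Proofs for Section \ref{sec:proof}}

We use two elementary facts. Since $x_+^p\le(p/e)^pe^x$, for $p\ge1$ we have
\begin{equation}\label{eq:mom}
\E e^A\le e^{Kp}\quad\Longrightarrow\quad\|A_+\|_{L_p}\le e^Kp .
\end{equation}
Since $x^2\le Ce^{|x|^\alpha/2}$, we also have
\begin{equation}\label{eq:tail}
\E_se^{|y|^\alpha}\le2\quad\Longrightarrow\quad\E_s\big(y^2\one\{|y|>q\}\big)\le Ce^{-q^\alpha/2}.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:exp}]
Let $|a|,|v|\le1/4$ and $z=a/(1+v)$. Then $\log(1+z)\ge z-z^2\ge a-2|av|-2a^2$. Equivalently,
\[
(1+v)\exp(a-2a^2-2|av|)\le1+v+a .
\]
Apply this with $a=\lambda x_t$ and $v=\lambda u_t$, and note that
\[
\E_{t-1}(1+\lambda u_t+\lambda x_t)=1+\lambda u_{t-1}+\lambda\E_{t-1}x_{t+n-1}\le(1+\lambda u_{t-1})e^{2\lambda|\E_{t-1}x_{t+n-1}|}.
\]
It follows that
\[
(1+\lambda u_t)\exp\sum_{s=1}^t\Big(\lambda x_s-2\lambda^2(x_s^2+|x_su_s|)-2\lambda|\E_{s-1}x_{s+n-1}|\Big)
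\]
is a positive supermartingale. Its initial value is at most $5/4$. The claim follows because $u_N=0$ and $\sum_{s\le N}|\E_{s-1}x_{s+n-1}|\le\sum_{t\le N}|\E_{t-n}x_t|$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mod}]
If $N<2p$, then $|\sum_tx_t|\le NM\le C\sqrt{pN}$. Otherwise let $J$ be the largest index with $2^Jw_J\le N/(2p)$, and put $n=2^J$ and $\lambda=1/(4nM)$. Then $n^2(J+1)^{2/\alpha}\asymp N/p$. Therefore
\[
M\asymp(J+1)^{1/\alpha},\qquad nM^2\asymp w_J,\qquad\lambda\asymp\sqrt{p/N}.
\]
By Proposition \ref{prop:exp} there is a variable $A_1$ with $\E e^{A_1}\le2$ such that
\begin{equation}\label{eq:dec}
\sum_tx_t=2\sum_t|\E_{t-n}x_t|+2\lambda\sum_s(x_s^2+|x_su_s|)+A_1/\lambda .
\end{equation}
For $2^j\le l<2^{j+1}$, compare $x_t$ with the truncation of $y_{t,j}$ at $\pm M$. By \eqref{eq:scalar}, \eqref{eq:tail} and $e^{-M^\alpha/2}\le p/N$,
\begin{equation}\label{eq:bias}
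|\E_{t-l}x_t|\le\E_{t-l}\big[\big(|x_t|+(|y_{t,j}|\wedge M)\big)\one_{B_{t,j}}\big]+Cp/N .
\end{equation}

\paragraph{The bias.}
Take $l=n$ in \eqref{eq:bias}. Since $M=4\lambda nM^2\le C\lambda w_J$ and $p/N\le C\lambda$,
\[
\sum_t|\E_{t-n}x_t|\le\sum_t(2MP_{t,n}+Cp/N)\le C\lambda N(1+\hat V).
\]

\paragraph{The variance proxy.}
Let $q_j=(4(j+1))^{1/\alpha}$ and $\phi_j(x)=x^2\one\{|x|>q_j\}$. Write $j(l)=\lfloor\log_2l\rfloor$ and $j(0)=0$, and put $P_{t,l}=0$ for $t>N$. Let $1\le l<n$, $j=j(l)$ and $t=s+l\le N$. We use \eqref{eq:bias}, then $x^2\le q_j^2+\phi_j(x)$ and \eqref{eq:tail}, to get
\begin{align*}
|x_s|\,|\E_sx_t|&\le\E_s\big[(x_s^2+x_t^2+y_{t,j}^2)\one_{B_{t,j}}\big]+CMp/N\\
&\le3q_j^2P_{t,l}+\phi_j(x_s)+\E_s\phi_j(x_t)+C4^{-j}+CMp/N .
\end{align*}
Now $\sum_l4^{-j(l)}\le C$ and $nMp/N\le C$. Moreover $q_j^2\le Cw_j2^{-j}$. Summing over $l$ and $s$ yields
\[
\sum_s(x_s^2+|x_su_s|)\le CN(1+\hat V)+\sum_sr_s,\qquad r_s=\sum_{l=0}^{n-1}\big[\phi_{j(l)}(x_s)+\E_s\phi_{j(l)}(x_{s+l})\big].
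\]

\paragraph{The remainder.}
The variable $r_s$ is $\mathcal G_s$-measurable and lies in $[0,K]$, where $K=2nM^2$. Hence $\E_{s-n}e^{r_s/K}\le\exp(2\E_{s-n}r_s/K)$. Iterate this along each residue class modulo $n$, and average over the classes by Jensen's inequality. This gives
\[
\sum_sr_s=2\sum_s\E_{s-n}r_s+nKA_2,\qquad\E e^{A_2}\le1,\qquad nK=\frac1{8\lambda^2}.
\]
For every $j$ we have $\phi_j(x_t)\le\phi_j(y_{t,J})+M^2\one_{B_{t,J}}$. Consequently, for $0\le l<n$,
\[
\E_{s-n}\phi_j(x_{s+l})\le C4^{-j}+M^2P_{s+l,n+l}.
\]
It follows that $\sum_s\E_{s-n}r_s\le CN+nM^2\sum_tD_{t,J}\le CN(1+\hat V)$.

Substituting these bounds in \eqref{eq:dec}, we find
\[
\sum_tx_t\le C\lambda N(1+\hat V)+(A_1+A_2/4)/\lambda .
\]
The same argument applies to $-x_t$. Since $\lambda N\asymp p/\lambda\asymp\sqrt{pN}$, the claim follows from \eqref{eq:mom}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:large}]
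$(i)$ Since $\alpha\le1$, we have $H^\alpha\le A:=\sum_t|y_t|^\alpha\one\{|y_t|>M\}$. Moreover,
\[
\E_{t-1}\exp\big(\tfrac12|y_t|^\alpha\one\{|y_t|>M\}\big)\le1+2e^{-M^\alpha/2}.
\]
Thus $\E e^{A/2}\le e^{2p}$. Now apply \eqref{eq:mom} with exponent $p/\alpha$.

$(ii)$ Let $a_j=(p/N)^{1/\alpha}2^{j/(\alpha-1)}$ and
\[
O_{t,j}=\{|y_t|>M,\ a_j<|y_t|\le a_{j+1}\}\setminus B_{t,j}\in\mathcal G_t .
\]
Then $H\le Na_0+CNa_0\hat W+H'$, where $H'=\sum_{t,j}a_{j+1}\one_{O_{t,j}}$. By \eqref{eq:scalar},
\[
\Pp(O_{t,j}\mid\mathcal G_{t-2^j})\le\pi_j:=2e^{-M^\alpha/2-a_j^\alpha/2}\,\one\{a_{j+1}>1\}.
\]

We bound $H'$ by a Vitali-type selection. Consider the pairs $(t,j)$ for which $O_{t,j}$ occurs. There is at most one for each $t$. Select a pair with the largest $j$, discard all pairs $(t',j')$ with $|t'-t|<2^j$, and repeat with those that remain. The selected set $\mathcal I$ is \emph{separated}, meaning that distinct members satisfy $|t-t'|\ge2^{j\vee j'}$. Since $2^j=(a_j/a_0)^{\alpha-1}$,
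\[
H'\le\sum_{(t,j)\in\mathcal I}2^{j+1}a_{j+1}=Ca_0^{1-\alpha}A,\qquad A=\sum_{(t,j)\in\mathcal I}a_j^\alpha .
\]
For a fixed separated set, conditioning backwards in time shows that all its events occur with probability at most the product of the corresponding $\pi_j$. Summing over all separated sets,
\[
\E e^{A/4}\le\Big(1+\sum_je^{a_j^\alpha/4}\pi_j\Big)^N\le\exp\big(CNe^{-M^\alpha/2}\big)\le e^{Cp}.
\]
The middle step uses the geometric growth of $a_j$. By \eqref{eq:mom}, $\|H'\|_{L_p}\le Ca_0^{1-\alpha}p=CNa_0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:chain}]
Take nearly optimal sequences of partitions for $\gamma_2$ and $\gamma_\alpha$. Let $\mathcal A_0=\{\Theta\}$, and let $\mathcal A_k$ be the common refinement of their partitions of index $k-1$. Then $|\mathcal A_k|\le2^{2^k}$ and $\sum_k2^{k/a}\diam A_k(\theta)\le C\gamma_a$ for $a\in\{2,\alpha\}$. Choose one point in each cell, and let $\pi_k(\theta)$ be the point of $A_k(\theta)$. Let $k_0$ be the smallest integer with $2^{k_0}\ge\varepsilon$.

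At level $k_0$ consider $G(\theta_0)$ and the differences $G(\pi_{k_0}(\theta))-G(\theta_0)$. At level $k>k_0$ consider the differences $G(\pi_k(\theta))-G(\pi_{k-1}(\theta))$. There are at most $2^{2^k}+1$ variables at level $k$. Apply the hypothesis to each of them with $p=2^{k+2}$. All the resulting bounds hold outside an event of probability at most $\sum_{k\ge k_0}e^{-2^{k+1}}\le e^{-\varepsilon}$.

Outside that event, summing along the chain bounds $|G(\pi_k(\theta))|$ by the claimed quantity, for all $\theta$ and all $k\ge k_0$. Since $d_\Theta(\pi_k(\theta),\theta)\to0$, the hypothesis also gives $G(\pi_k(\theta))\to G(\theta)$ in probability. As $\Theta$ is countable, the claim follows.
\end{proof}

\end{document}
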